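\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\vn{{\bf n}}
\def\Var{\mathrm{Var}}
\def\eps{\varepsilon}
\def\odt{{\textstyle\frac12}}

\begin{document}

\title{Approximating the Distribution Function of Mutual Information under the Uniform Prior in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A contingency table and a Dirichlet prior determine a posterior distribution for the mutual information $I$ of two discrete variables. The evidence that the variables are nearly independent is governed by the probability that $I\le t$. In large tables this probability is often exponentially small, and out of reach of moment approximations and plain Monte Carlo. We give a randomized algorithm that approximates it to relative error $\eps$ whenever all Dirichlet parameters are at least $1$, as they are under the uniform prior. The running time is polynomial in the sample size including prior counts, in $1/\eps$, and in the length of the input. The set $\{I\le t\}$ is not convex, and the algorithm rests on a log-concavity that appears only after the cells are integrated out. The approximation extends to conditional mutual information. Unless NP${}={}$RP, there is no such algorithm for the upper tail under the uniform prior, nor for the lower tail under Perks' prior or any fixed prior weight in $(0,\odt)$. Weights in $[\odt,1)$ remain open.
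\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{secInt}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

An edge of a Bayesian net can be dropped if the (conditional) mutual information $I$ that it carries is small. Kleiter \cite{Kle99} based such decisions on the posterior probability that $I$ lies on one side of a threshold. Wolpert and Wolf \cite{WW95} computed the first two posterior moments of $I$. Hutter \cite{Hut01} posed the problem of computing the whole distribution quickly and reliably, and gave the exact mean and expansions of the next three moments. Hutter and Zaffalon \cite{HZ05} fitted Gaussian, Gamma and Beta laws to the moments. They noted that such fits can be poor at extreme quantiles, and sketched the power law of the density at zero.

Extreme quantiles matter in large tables, because Dirichlet priors are very informative about information \cite{NSB02,APP13}. Under the uniform prior, Hutter's formula shows that the prior mean of $I$ tends to $0.42\ldots$ as both sides of the table grow. The probability of $I\le t$ decays like $t^{(r-1)(s-1)/2}$ in an $r\times s$ table. The Bayes factor for ``$I\le t$'' is the ratio of its posterior to its prior probability \cite{KH07}, so two very small numbers are needed to {\em relative} accuracy. Importance sampling has been used for related ratios \cite{BSF12}, without a bound on the running time.

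Polynomial-time methods for such probabilities normally require convexity \cite{AK91,LS93}. Mutual information is convex when one marginal is fixed \cite{CT91}, but running through the possible marginals takes time exponential in $\min\{r,s\}$. To our knowledge no polynomial-time algorithm was known. This work gives one for the uniform prior, valid for every table and every threshold.

Section \ref{secTail} fixes the notation and Section \ref{secResults} states the results. Section \ref{secCell} proves a variance inequality for a single cell, from which Section \ref{secRow} derives the log-concavity. Sections \ref{secTilt} and \ref{secAlg} turn this into the algorithm. Section \ref{secHard} contains the hardness proofs. Conditional mutual information is treated in Section \ref{secGen}, and the range of validity is discussed in Section \ref{secRange}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
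\section{Tail Probabilities of the Mutual Information}\label{secTail}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $\pi=(\pi_{ij})$ be the unknown chances of an $r\times s$ table. After transposing we may assume $r\ge s\ge2$. A $+$ in place of an index denotes summation, and $\log$ is the natural logarithm. The mutual information and the Dirichlet posterior are
\[
 I(\pi)=\sum_{ij}\pi_{ij}\log\frac{\pi_{ij}}{\pi_{i+}\pi_{+j}},\qquad
 p(\pi|\vn)=\frac1{Z(\vn)}\prod_{ij}\pi_{ij}^{n_{ij}-1},
\]
where $n=\sum_{ij}n_{ij}$ and $Z(\vn)=\prod_{ij}\Gamma(n_{ij})/\Gamma(n)$. For a symmetric prior, $n_{ij}$ is the number of observations in cell $(i,j)$ plus a prior weight $\alpha$. The uniform prior has $\alpha=1$, Jeffreys' has $\alpha=\odt$, and Perks' has $\alpha=1/(rs)$. We study the distribution function
\[
 G(t)=G(t|\vn)=\int_{I(\pi)\le t}p(\pi|\vn)\,d\pi .
\]
The domain of integration is not convex. Point masses on the cells $(1,1)$ and $(2,2)$ have $I=0$, while their midpoint has $I=\log2$. However,
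\begin{equation}\label{Jb}
 I(\pi)=\min_bJ_b(\pi),\qquad
 J_b(\pi):=\sum_{ij}\pi_{ij}\log\frac{\pi_{ij}}{\pi_{i+}b_j},
\end{equation}
where $b$ ranges over distributions on the columns, and each $J_b$ is convex in $\pi$.

We use the inequalities of Gibbs and Pinsker and the data processing inequality \cite{CT91}. The chain rule also gives, with $H$ the binary entropy,
\begin{equation}\label{mix}
 I((1-\eta)\pi+\eta\pi')\le(1-\eta)I(\pi)+\eta I(\pi')+H(\eta).
\end{equation}
All inputs to algorithms are rational, and $t$ is written in binary. {\em Polynomial time} means time polynomial in $n$, the input length and $1/\eps$. Thus the data are counted as a list of observations.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Results for the Two Tails}\label{secResults}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\begin{theorem}\label{thmMain}
There is a randomized polynomial-time algorithm that takes a table with all $n_{ij}\ge1$, a threshold $t>0$ and $\eps\in(0,1)$, and with probability at least $\frac34$ returns a number between $(1-\eps)G(t)$ and $(1+\eps)G(t)$. In polynomial time one can also sample, within total variation distance $\eps$, from the posterior conditioned on $I\le t$.
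\end{theorem}

Under the uniform prior this covers all data sets, however sparse or unbalanced. Let ${\bf1}$ be the table of ones. The Bayes factor of the uniform prior on $\{I\le t\}$ against the uniform prior on all tables is $G(t|\vn)/G(t|{\bf1})$, so it too can be approximated in polynomial time.

By (\ref{Jb}), $\{I\le t\}$ is a union of convex sets indexed by $b$. The difficulty is that the relevant values of $b$ might form many separate clusters. The following inequality is the main tool for excluding this.

\begin{theorem}\label{thmLC}
If all $n_{ij}\ge1$ and $\lambda>0$, then the posterior expectation
\[
 b\;\longmapsto\;E\big[(\lambda+J_b(\pi))^{-n}\big]
\]
is a log-concave function on the open simplex of column distributions.
\end{theorem}

In Theorem \ref{thmMain}, both the side of the tail and the prior matter.

\begin{theorem}\label{thmHard}
Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm approximates either of the following within a factor $2^{\sqrt n}$ for all data and all thresholds $t$ written in binary:
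\begin{itemize}
\item[(a)] $1-G(t)$ under the uniform prior;
\item[(b)] $G(t)$ under Perks' prior, or under any fixed rational prior weight $\alpha\in(0,\odt)$.
\end{itemize}
\end{theorem}

Several ideas in the proofs have precedents. Concavity of the geometric mean of two marginals is what makes the R\'enyi divergence to product distributions convex for orders at least $\odt$ \cite{LP19}. Barvinok \cite{Bar08} counted contingency tables by splitting an integrand into a log-concave part and a controlled correction. Section \ref{secCell} uses the $L^2$ method for weighted Brascamp--Lieb inequalities, as in \cite{ABJ18}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Mean and Variance of a Single Cell}\label{secCell}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

For $\nu\ge1$ and $q=e^u$ put
\begin{equation}\label{hdef}
 h_\nu(u)=\log\int_0^\infty x^{\nu-1}\exp\Big(-x\log\frac xq+x-q\Big)dx .
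\end{equation}

\begin{lemma}\label{lemCell}
The function $h=h_\nu$ satisfies
\begin{itemize}
\item[(a)] $h''\le\frac14h'$;
\item[(b)] $[2+2\log(1+e^{-u})]^{-1}\le h'(u)\le\nu$, and $h'(u)\le2h'(\tilde u)$ whenever $u\le\tilde u$.
\end{itemize}
In particular $h$ is an increasing concave function of $q^{1/4}$.
\end{lemma}

\begin{proof}
Let $x$ have density proportional to the integrand, with mean $\bar x$. Then $h'=\bar x-q$ and $h''=\Var\,x-q$. The density $p$ of $w=\log(x/q)$ satisfies $-p'/p=xw-\nu$. For a function $v$ of $w$ put $\delta v=(xw-\nu)v-v'$, so that $E[g\,\delta v]=E[g'v]$. The boundary terms vanish in all uses below, because $p=O(e^{\nu w})$ at $-\infty$ and $p$ decays doubly exponentially at $+\infty$.

(a) The function $v(w)=p(w)^{-1}\int_w^\infty(x-\bar x)p$ is bounded and solves $\delta v=x-\bar x$. Hence $\Var\,x=E[xv]$. Since $(\delta v)'=x(1+w)v+\delta(v')$, also $\Var\,x=E[(\delta v)^2]=E[x(1+w)v^2+v'^2]$. Together these give
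\[
 \Var\,x=E[2xv-x(1+w)v^2-v'^2].
\]
Put $y=v-\frac13$ and $\beta=9/(9+7e^w)$, so that $\beta'=\beta^2-\beta$. From $E[\delta(\beta y^2)]=0$ we obtain
\[
 E[xw\beta y^2]=E\big[(\nu-1)\beta y^2+(\beta y+v')^2-v'^2\big]\ge-E[v'^2].
\]
Therefore $\Var\,x\le E\big[x\{2v-(1+w)v^2+w\beta(v-\frac13)^2\}\big]$. We claim that for all real $v$ the expression in braces is at most $A:=(1+3e^{-w})/4$. This gives $\Var\,x\le(\bar x+3q)/4$, which is (a).

The claim says that
\[
 (1+w-w\beta)\,v^2-2(1-w\beta/3)\,v+(A-w\beta/9)\ge0 .
\]
The determinant of this quadratic, multiplied by $4(9+7e^w)$, equals
\[
 f(w)=27e^{-w}+7(w-3)e^w-4w^2+41w-6 .
\]
We have $f(0)=f'(0)=0$. Using $(w-1)e^w\ge e^w-e$,
\[
 f''(w)=27e^{-w}+7(w-1)e^w-8\ge2\sqrt{189}-7e-8>0 .
\]
So the determinant is zero at $w=0$ and positive elsewhere. The leading coefficient equals $1$ at $w=0$ and cannot vanish where the determinant is positive. It is therefore always positive, and the claim follows.

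(b) From $E[\delta1]=0$ and Jensen's inequality, $\bar x\log(\bar x/q)\le E[xw]=\nu$. Integrating $E[\delta e^{-\theta w}]=0$ over $0<\theta<1$ and using Jensen's inequality again,
\[
 \bar x-q=\int_0^1(\nu-\theta)E[(q/x)^\theta]\,d\theta\ge\int_0^1(\nu-\theta)(q/\bar x)^\theta d\theta>0 .
\]
Both factors of the last integrand decrease in $\theta$. By Chebyshev's integral inequality the integral is at least $(\nu-\odt)(1-q/\bar x)/\log(\bar x/q)$. With $g_q(y)=(q+y)\log(1+y/q)$ we have shown
\[
 \nu-\odt\le g_q(h'(u))\le\nu .
\]
The first two bounds follow from $y\le g_q(y)\le y+y\log(1+y/q)$. Finally, $g_q(y)$ is convex and increasing in $y$, vanishes at $y=0$, and decreases in $q$. With $\tilde q=e^{\tilde u}$ this gives
$g_q(2h'(\tilde u))\ge2g_{\tilde q}(h'(\tilde u))\ge2\nu-1\ge g_q(h'(u))$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Log-Concavity in the Column Distribution}\label{secRow}
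%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Consider one row with weights $\nu_1,\ldots,\nu_s\ge1$. Write $m=\sum_jx_j$ and define
\begin{equation}\label{Rdef}
 R(b,\lambda)=\int_{(0,\infty)^s}\prod_jx_j^{\nu_j-1}\exp\Big(-\sum_jx_j\log\frac{x_j}{mb_j}-\lambda m\Big)dx .
\end{equation}
The cells interact only through the factor $m^m$. We first replace this factor by a Gamma function and then control the error.

Let $c_0=\sqrt2\,\Gamma(\odt)$ and $\sigma(m)=c_0(m/e)^m/\Gamma(m+\odt)$. Gauss' integral for $\psi=\Gamma'/\Gamma$, together with Stirling's formula, gives
\[
 \log\sigma(m)=\int_0^\infty e^{-m\tau}\,\frac1{\tau^2}\Big(1-\frac{\tau/2}{\sinh(\tau/2)}\Big)d\tau .
\]
The kernel lies in $(0,\frac1{24}]$ and has integral $\log\sigma(0)=\log\sqrt2$. So $\log\sigma$ is convex and decreasing, and
\begin{equation}\label{sigma}
 1\le\sigma(m)\le\min\{\sqrt2,\,e^{1/(24m)}\}.
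\end{equation}
Expanding the exponential in convolution powers of the kernel, we get
\begin{equation}\label{varpi}
 \sigma(m)=1+\int_0^\infty e^{-m\tau}\varpi(\tau)d\tau,
\end{equation}
where $\int\varpi=\sqrt2-1$ and $0\le\varpi\le(\sqrt2-1)/(24\log\sqrt2)<\frac1{20}$.

Let $R^\circ(b,\lambda)$ be the integral (\ref{Rdef}) with an extra factor $1/\sigma(m)$. For $p\in(0,\infty)^s$ let
\begin{equation}\label{Psi}
 \Psi(p)=\log\int_0^\infty a^{-1/2}e^{-a}\exp\Big(\sum_jh_{\nu_j}(\log ap_j)\Big)da .
\end{equation}

\begin{lemma}\label{lemRow}
Let $\lambda>0$ and let $b$ lie in the open simplex.
\begin{itemize}
\item[(a)] $\Psi$ is an increasing concave function of $(\sqrt{p_1},\ldots,\sqrt{p_s})$, and
\[
 R^\circ(b,\lambda)=c_0^{-1}(1-e^{-\lambda})^{-1/2}\exp\Psi\big(b/(e^\lambda-1)\big).
\]
\item[(b)] Along any line $b_j(z)=b_j(1+zg_j)$ in the simplex,
\[
 \frac{d^2}{dz^2}\log R(b(z),\lambda)\Big|_{z=0}\le-\sum_j\frac{g_j^2}{24\,(3+\lambda+\log(1/b_j))}.
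\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Substitute $a=\zeta^2$ in (\ref{Psi}). The function $(ap_j)^{1/4}=(\zeta\sqrt{p_j})^{1/2}$ is jointly concave in $(\zeta,\sqrt{p_j})$. By Lemma \ref{lemCell} the integrand with respect to $d\zeta$ is jointly log-concave, and it increases in $p$. Marginals of log-concave functions are log-concave \cite{Pre73}, which proves the first assertion. For the second, insert
\[
 e^{-\lambda m}\Gamma(m+\odt)=e^{\lambda/2}\int_0^\infty a^{m-1/2}e^{-e^\lambda a}da
\]
into $R^\circ$. The integral over $x$ factorizes into the terms $\exp(ab_j+h_{\nu_j}(\log ab_j))$. Now use $\sum_jb_j=1$ and rescale $a$.

(b) Put $p=b/(e^\lambda-1)$, $k_j(p)=p_j\partial_j\Psi(p)$ and $M=\sum_jk_j(p)$. Then $k_j(p)$ is the mean of $h_{\nu_j}'(\log ap_j)$ when $a$ has density proportional to the integrand of (\ref{Psi}). Along the line, $\log R^\circ$ has first derivative $\sum_jk_jg_j$. By concavity in $\sqrt p$, its second derivative is at most $-\odt\sum_jk_jg_j^2$.

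By (\ref{varpi}), $R$ is a mixture:
\[
 R(b,\lambda)=R^\circ(b,\lambda)+\int_0^\infty R^\circ(b,\lambda+\tau)\varpi(\tau)d\tau=:(1+\omega)R^\circ(b,\lambda).
\]
Here $\omega\le\sqrt2-1$. Passing from $\lambda$ to $\lambda+\tau$ lowers the prefactor in (a) and replaces $p$ by $\rho p$ with $\rho\le e^{-\tau}$. Concavity gives $\Psi(\rho p)\le\Psi(p)-2M(1-\sqrt\rho)$. Splitting the integral at $\tau=2$, with $\gamma=1-1/e$,
\[
 M\omega\le\frac M{20}\int_0^2e^{-\gamma M\tau}d\tau+(\sqrt2-1)Me^{-2\gamma M}
 \le\frac1{20\gamma}+\frac{\sqrt2-1}{2\gamma e}<\frac14 .
\]
The law of $\rho a$ at the point $\rho p$ has a decreasing likelihood ratio with respect to the law of $a$ at $p$, so it is stochastically smaller. Lemma \ref{lemCell}(b) gives $0\le k_j(\rho p)\le2k_j(p)$. Hence the first logarithmic derivative of every component of the mixture differs from that of the main component by at most
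\[
 \sum_jk_j|g_j|\le\Big(M\sum_jk_jg_j^2\Big)^{1/2},\qquad k_j=k_j(p).
\]
The second logarithmic derivative of a mixture is the mean of those of its components plus the variance of their first logarithmic derivatives. It is therefore at most
\[
 \frac{-\frac12+M\omega}{1+\omega}\sum_jk_jg_j^2\le-\frac16\sum_jk_jg_j^2 .
\]
Finally, $a$ is stochastically larger than a Gamma$(\odt)$ variable, whose median exceeds $\frac15$. By Lemma \ref{lemCell}(b),
$1/k_j\le4+4\log(1+5e^\lambda/b_j)\le4(3+\lambda+\log(1/b_j))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmLC}]
Let $R_i$ be the integral (\ref{Rdef}) for row $i$. Substituting $x=S\pi$ with $S=\sum_{ij}x_{ij}$ gives
$\prod_iR_i(b,\lambda)=Z(\vn)\Gamma(n)\,E[(\lambda+J_b)^{-n}]$.
Each factor on the left is log-concave by Lemma \ref{lemRow}(b).
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Tilted Posterior}\label{secTilt}
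%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In this and the next section all $n_{ij}\ge1$, so $n\ge rs$. We assume that $\eps$ is below a small absolute constant, and put $N=n/\eps$ and $L=\log N$. A quantity is called {\em polynomial} if it is at most $N^C$ for a constant $C$ independent of the input.

For $x\in(0,\infty)^{r\times s}$ write $S=x_{++}$, $\pi=x/S$ and $I=I(\pi)$. For $\lambda>0$ define
\[
 \mu_\lambda(dx)=\prod_{ij}x_{ij}^{n_{ij}-1}\,e^{-S(\lambda+I)}\,\Upsilon(S)\,dx,
 \qquad \Upsilon(S)=\frac{(S/e)^S}{\Gamma(S+s/2)} .
\]
Let $|\mu_\lambda|$ be its total mass and $P_\lambda=\mu_\lambda/|\mu_\lambda|$. Its $\pi$-marginal has density
\begin{equation}\label{Phi}
 Z(\vn)\,p(\pi|\vn)\,\Phi(\lambda+I),\qquad \Phi(y):=\int_0^\infty S^{n-1}\Upsilon(S)e^{-yS}dS .
\end{equation}
Since $\log S\le\psi(S+s/2)\le\log(S+s/2)$,
\begin{equation}\label{Ups}
 -\log\Big(1+\frac s{2S}\Big)\le(\log\Upsilon)'(S)\le0 .
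\end{equation}
Given $\pi$, the variable $S(\lambda+I)$ therefore lies stochastically between Gamma variables of shapes $n-s/2\ge\frac34n$ and $n$. For the same reason,
\begin{equation}\label{Phider}
 \frac{3n}{4y}\le-\frac{\Phi'(y)}{\Phi(y)}\le\frac ny .
\end{equation}
Tilting towards small $I$ does not push $\pi$ to the boundary of the simplex.

\begin{lemma}\label{lemInt}
For every nonincreasing $g\ge0$ and every $\eta\in(0,1)$, the posterior satisfies
\[
 E\big[g(I);\ \min\nolimits_{ij}\pi_{ij}\ge\eta^2/(rs)\big]\ge(1-\eta)^{2n}E[g(I)] .
\]
\end{lemma}

\begin{proof}
Replace each of the two variables, independently and with probability $\eta$, by a uniform one. This acts on $\pi$ by an injective linear map $T$ with Jacobian at least $(1-\eta)^{2rs}$. By data processing, $I(T\pi)\le I(\pi)$. Since $(T\pi)_{ij}\ge(1-\eta)^2\pi_{ij}$, we have $p(T\pi|\vn)\ge(1-\eta)^{2(n-rs)}p(\pi|\vn)$. All entries of $T\pi$ are at least $\eta^2/(rs)$. Now change variables.
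\end{proof}

We need two standard results \cite{AK91,LS93,LV07}. Let $\mathcal K\subset\mathbb R^d$ be a convex body of diameter at most $B$, with a membership test and a known inscribed ball of radius $1/B$. Let $f>0$ on $\mathcal K$ have a $B$-Lipschitz logarithm, and suppose $g\le f\le2g$ for some log-concave $g$. Let $P$ have density proportional to $f$.
\begin{itemize}
\item[(F1)] One can sample from $P$ within total variation distance $\eta$, and estimate $\int f$ to relative error $\eta$ with failure probability $\eta$, in time polynomial in $d$, $B$ and $1/\eta$. Values of $f$ are needed only to inverse polynomial relative accuracy.
\item[(F2)] If measurable sets $A_1,A_2,A_3$ partition $\mathcal K$, then
\[
 P(A_3)\ge B^{-1}\mathrm{dist}(A_1,A_2)\min\{P(A_1),P(A_2)\}.
\]
\end{itemize}

Call a measure {\em tame} if, in explicit coordinates $(z,y)$, it has an efficiently computable density $f$ on a product of two such bodies with polynomial $B$, and
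\begin{itemize}
\item $\log f$ is $B$-Lipschitz, and $I$ is a $B$-Lipschitz function of $y$;
\item $f(z,\cdot)$ is log-concave for every $z$;
\item the $z$-marginal lies between $g$ and $2g$ for some log-concave $g$.
\end{itemize}
The coordinate $z$ may be absent.

\begin{lemma}\label{lemTame}
A tame measure can be sampled and integrated to any inverse polynomial accuracy in polynomial time. If, after normalization, it gives probability at least $p$ to both $\{I\le t\}$ and $\{I>t\}$, then for $0<\eta\le1$ it gives probability at least $p\eta N^{-O(1)}$ to $\{t-\eta<I\le t\}$.
\end{lemma}

\begin{proof}
Apply (F1) in $y$ to evaluate the $z$-marginal, then in $z$, and then in $y$ again.

For the second claim let $\Theta(z)=P(I\le t\,|\,z)$. Put $A_1=\{\Theta\le p/4\}$ and $A_2=\{\Theta\ge1-p/4\}$, and let $A_3$ be the rest. Moving $z$ by $1/(8B)$ changes the conditional density by a factor of at most $e^{1/4}$, so $\mathrm{dist}(A_1,A_2)\ge1/(8B)$. Either $P(A_3)\ge p/4$, or both $A_1$ and $A_2$ have probability at least $p/2$ and (F2) applies. In both cases $P(A_3)\ge pN^{-O(1)}$.

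Fix $z\in A_3$. If $\{t-\eta<I\le t\}$ has conditional probability below $p/8$, then $\{I\le t-\eta\}$ and $\{I>t\}$ both have conditional probability at least $p/8$. Their distance is at least $\eta/B$, and (F2) in $y$ completes the proof.
\end{proof}

Extend $\mu_\lambda$ to a measure $\tilde\mu_\lambda$ on pairs $(b,x)$ by drawing $b$, given $x$, from the Dirichlet distribution with parameters $x_{+j}+\odt$. The factor $\Upsilon$ was chosen so that $\tilde\mu_\lambda$ has density
\begin{equation}\label{lift}
 \prod_j\frac{\sigma(x_{+j})}{c_0\sqrt{b_j}}\;\cdot\;
 \prod_{ij}x_{ij}^{n_{ij}-1}\exp\Big(-x_{ij}\log\frac{x_{ij}}{x_{i+}b_j}-\lambda x_{ij}\Big).
\end{equation}
The second product consists of the integrands of the $R_i$.

\begin{proposition}\label{propTame}
For every $A\ge1$ there is a constant $C$ such that the following holds for $N^{-A}\le\lambda\le N^A$. There is an explicit weight $W\in[0,1]$ such that $W\mu_\lambda$ or $W\tilde\mu_\lambda$ is tame, and $P_\lambda(W<N^{-C})\le N^{-A}$.
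\end{proposition}

\begin{proof}
Constants may depend on $A$. We use the Gamma bounds on $S$, Lemma \ref{lemInt} with $g=\Phi(\lambda+\cdot)$, and the fact that the parameters of $b$ are at least $\odt$. They give a polynomial $B\ge N^2$ such that
\begin{equation}\label{box}
 1/B\le x_{ij}\le B\quad\mbox{and}\quad b_j\ge1/B\qquad\mbox{for all }i,j,
\end{equation}
except with probability $\odt N^{-A}$. Let $\lambda_0=1+\log(rsB^2)$ and $r_0=12(3+\lambda_0+\log B)$. Both are $O(L)$, and $r_0\ge L$.

\smallskip\noindent{\em Case 1: $\lambda\ge\lambda_0$.}
Let $W$ be the indicator of the box for $x$ in (\ref{box}), and use the coordinates $y_{ij}=\log x_{ij}$. The density is $\exp(\sum n_{ij}y_{ij}-V(x))$, where, with $\varphi(m)=m\log m-m$,
\[
 V=\sum_{ij}\varphi(x_{ij})-\sum_i\varphi(x_{i+})-\sum_j\varphi(x_{+j})+\log\Gamma(S+s/2)+\lambda S .
\]
On the box, $\partial V/\partial x_{ij}\ge\lambda+\log\pi_{ij}\ge1$. Apply Cauchy--Schwarz to each row and each column. It shows that the second derivative of $V$ with respect to $y$ in a direction $v$ is at least $\sum_{ij}x_{ij}v_{ij}^2(\partial V/\partial x_{ij}+1-2)\ge0$. So the density is log-concave.

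\smallskip\noindent{\em Case 2: $\lambda<\lambda_0$ and $r\ge r_0$.}
Let $\chi$ be the indicator that all $b_j\ge1/B$ and all $x_{ij}\in[1/B',B']$, for a polynomial $B'\ge B$ chosen below. Take $W=\chi/\prod_j\sigma(x_{+j})$, with $z=(b_1,\ldots,b_{s-1})$ and $y=x$.

For fixed $b$ the density is log-concave in $x$. Without the restriction on $x$, the $b$-marginal is proportional to $\prod_jb_j^{-1/2}\prod_iR_i(b,\lambda)$. The first product contributes $\odt\sum_jg_j^2$ to the second logarithmic derivative. By Lemma \ref{lemRow}(b) and $r\ge r_0$, the rows outweigh this, so the marginal is log-concave.

It remains to choose $B'$ so that the restriction on $x$ keeps half of the mass for every $b$. Given $b$, each row sum is stochastically smaller than a Gamma$(n)$ variable divided by $\lambda$. Given $b$ and the other cells, the logarithmic derivative of the density of $x_{ij}$ is at least $-\lambda-\log B$. So $x_{ij}$ is stochastically larger than an exponential variable of rate $\lambda+\log B$. A polynomial $B'$ therefore suffices.

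To bound $W$ from below, we show that the column sums are large. Let $T$ multiply column $j$ by $e^{A+2}$, and let $\xi\le e^{A+2}x_{+j}$ be the added mass. The measure $\prod x_{ij}^{n_{ij}-1}dx$ gains a factor of at least $e^{(A+2)r}$. A table supported on one column has $I=0$. By (\ref{mix}) and (\ref{Ups}), the logarithm of $e^{-S(\lambda+I)}\Upsilon(S)$ therefore drops by at most
\[
 \xi\big[\lambda+1+\log(1+S/\xi)+\log(1+s/(2S))\big].
\]
On the box (\ref{box}) this is at most $r$ whenever $x_{+j}\le cr/L$, for a small constant $c$. Here we used $\lambda=O(L)$ and $r\ge L$. So $T$ increases the mass of this event by a factor of at least $e^{(A+1)r}$, and its probability is at most $N^{-A-1}$. With probability at least $1-N^{-A}$, then, (\ref{box}) holds and all $x_{+j}\ge cr/L$. By (\ref{sigma}) and $s\le r$, this implies $W\ge\exp(-sL/(24cr))\ge N^{-1/(24c)}$.

\smallskip\noindent{\em Case 3: $\lambda<\lambda_0$ and $r<r_0$.}
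Take
\[
 W=\frac{\chi\sqrt{b_s}}{\prod_i\sigma(x_{i+})\prod_j\sigma(x_{+j})},\qquad z=(\sqrt{b_1},\ldots,\sqrt{b_{s-1}}),\qquad y=x .
\]
On (\ref{box}), $W\ge2^{-r}B^{-1/2}\ge N^{-C}$. The range of $z$ is convex. The density is log-concave in $x$ because $\log\sigma$ is convex. Without the restriction on $x$, the $z$-marginal is proportional to $\prod_iR_i^\circ(b,\lambda)$. Since $\sqrt{b_s}=\sqrt{1-|z|^2}$ is concave, this is log-concave in $z$ by Lemma \ref{lemRow}(a). The restriction on $x$ is handled as in Case 2, because the conditional density of each row has changed by a factor of at most $\sqrt2$.

\smallskip
In all three cases the Lipschitz bounds hold because $x_{ij}^{\pm1}$, $b_j^{-1}$ and $\lambda$ are polynomial.
\end{proof}

Draw from the tame measure, reject if $W<N^{-C}$, and otherwise accept with probability $N^{-C}/W$. The acceptance rate is at least $\odt N^{-C}$, and accepted points follow $P_\lambda(\,\cdot\,|\,W\ge N^{-C})$. The product of the tame mass, the acceptance rate and $N^C$ is $|\mu_\lambda|P_\lambda(W\ge N^{-C})$. Since $A$ is arbitrary, {\em we can sample from $P_\lambda$ and estimate $|\mu_\lambda|$ to any inverse polynomial accuracy, whenever $\lambda$ and $1/\lambda$ are polynomial.}

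%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Approximation of the Lower Tail}\label{secAlg}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We now prove Theorem \ref{thmMain}. It suffices to achieve errors $O(\eps)$. Put $t_0=N^{-14}$, and note that $G(t)=1$ for $t\ge\log s$.

\paragraph{Thresholds $t_0\le t<\log s$.}
By (\ref{Phi}), for every $\lambda>0$,
\begin{equation}\label{Gid}
 G(t)=\frac{|\mu_\lambda|\;E_\lambda[Y_\lambda]}{Z(\vn)\,\Phi(\lambda+t)},\qquad
 Y_\lambda:={\bf1}\{I\le t\}\,\frac{\Phi(\lambda+t)}{\Phi(\lambda+I)}\in[0,1].
\end{equation}
We claim that $E_\lambda[Y_\lambda]\ge N^{-O(1)}$ for some $\lambda$ between $\lambda_-=t^3/(2^{11}n^{12})$ and $\lambda_+=n^2$.

First take $\lambda=\lambda_-$. Consider the tables in which $rs-1$ given entries are within $\sqrt\lambda/(rs)^2$ of $1/(rs)$. Their $\chi^2$ divergence from the uniform table is at most $\lambda$, hence so is $I$. Since $Z(\vn)\le1$, they show that $G(\lambda)\ge(\sqrt\lambda/(2n^3))^n$. By (\ref{Phider}),
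\[
 P_\lambda(I>t)\le\frac{\Phi(t)}{\Phi(2\lambda)G(\lambda)}
 \le\Big(\frac{2\lambda}t\Big)^{3n/4}\Big(\frac{2n^3}{\sqrt\lambda}\Big)^n=2^{-n}.
\]
At $\lambda=\lambda_+$, (\ref{Phider}) gives $Y_\lambda\ge1/e$ on $\{I\le t\}$. If this event has probability at least $\odt$, the claim holds.

Otherwise, by continuity, $P_\lambda(I\le t)=\odt$ for some intermediate $\lambda$. Apply Proposition \ref{propTame} with an absolute constant $A$. The tame measure gives mass at least $\frac14N^{-C}|\mu_\lambda|$ to both $\{I\le t\}$ and $\{I>t\}$. Use Lemma \ref{lemTame} with $\eta=\min\{1,\lambda/n\}$. Since $W\le1$, it yields $P_\lambda(t-\eta<I\le t)\ge N^{-O(1)}$. On this event $Y_\lambda\ge1/e$ by (\ref{Phider}), which proves the claim.

By (\ref{Phider}), changing $\lambda$ by a factor $1+1/n$ changes $E_\lambda[Y_\lambda]$ by a factor of at most $e^2$. The algorithm is therefore as follows.
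\begin{enumerate}
\item Cover $[\lambda_-,\lambda_+]$ by a geometric grid of ratio $1+1/n$.
\item At each grid point estimate $E_\lambda[Y_\lambda]$ by sampling, to a sufficiently small inverse polynomial additive error. Keep the $\lambda$ with the largest estimate.
\item Estimate $|\mu_\lambda|$ and evaluate (\ref{Gid}).
\end{enumerate}
The values of $\Phi$ are one-dimensional integrals and are obtained by quadrature. By the claim, the estimate kept in step 2 has relative error $O(\eps)$. Accepting a draw from $P_\lambda$ with probability $Y_\lambda$ samples the posterior conditioned on $I\le t$.

\paragraph{Thresholds $t<t_0$.}
Here we make the power law of \cite{HZ05} quantitative. Write $\pi_{ij}=q_{ij}+\Delta_{ij}$ with $q_{ij}=\pi_{i+}\pi_{+j}$. The marginals and $\Delta$ form coordinates with constant Jacobian, and $\Delta$ lies in a linear space of dimension $d=(r-1)(s-1)$. By Lemma \ref{lemInt} with $\eta=1/N$, requiring all $q_{ij}\ge N^{-6}$ loses a fraction of at most $2\eps$ of $G(t)$.

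Fix such marginals and put $Q=\odt\sum_{ij}\Delta_{ij}^2/q_{ij}$. If $Q\le2t_0$, then all $|\Delta_{ij}|/q_{ij}\le2/N$. By Pinsker's inequality the same holds if $I\le t_0$. In that range $I=(1+O(1/N))Q$ and $p(\pi|\vn)=(1+O(\eps))p(q|\vn)$. The ellipsoid $\{Q\le t\}$ has volume proportional to $t^{d/2}$, and $d/N\le\eps$. Hence
\[
 G(t)=(1+O(\eps))\,(t/t_0)^{d/2}\,G(t_0).
\]
The same estimates show that multiplying $\Delta$ by $\sqrt{t/t_0}$ turns a sample for $t_0$ into a sample for $t$, within total variation distance $O(\eps)$. This completes the proof of Theorem \ref{thmMain}.\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Hardness}\label{secHard}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We prove Theorem \ref{thmHard} by showing that either algorithm would put NP inside BPP, which implies NP${}={}$RP. Instances may be assumed large.

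\paragraph{(a) The upper tail.}
Let positive integers $w_1,\ldots,w_r$ be given in unary, and let $s$ divide their sum $w$, where $2\le s\le r$. It is NP-hard to decide whether they split into $s$ groups of equal sum, since this contains {\sc 3-Partition} \cite{GJ79}.

Put $Mw_i$ observations in every cell of row $i$, with $M=w^{12}$. Under the uniform prior the posterior density is $e^{M\mathcal L}/Z(\vn)$, where $\mathcal L=\sum_{ij}w_i\log\pi_{ij}$. Choose a rational $t=\log s-\eta$ with $\eta=e^{-K}$ and $w^8\le K\le w^8+1$. The event $I>t$ is
\begin{equation}\label{upper}
 \sum_j\pi_{+j}\log(s\pi_{+j})+\sum_{ij}\pi_{ij}\log\frac{\pi_{i+}}{\pi_{ij}}<\eta .
\end{equation}
Both sums are nonnegative. Define
\[
 \Lambda=s\sum_iw_i\log\frac{w_i}w+(s-1)w\log\frac\eta{(s-1)K}.
\]

Suppose there is an equal split, with item $i$ in group $f(i)$. Let $\xi=(1-K^{-1/2})\eta/K$. Give the cell $(i,f(i))$ chance $(1-\xi)w_i/w$, and every other cell of row $i$ chance $\xi w_i/((s-1)w)$. The column sums are uniform. The left side of (\ref{upper}) is $\xi(K+O(\log K))\le(1-\odt K^{-1/2})\eta$, and $\mathcal L\ge\Lambda-O(w^2/\sqrt K)$. So (\ref{upper}) and $\mathcal L\ge\Lambda-1/(4w)$ hold on a cube of side $\eta^3$ around this table. Therefore
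\[
 Z(\vn)(1-G(t))\ge\eta^{3rs}e^{M(\Lambda-1/(4w))}\ge e^{M(\Lambda-1/(2w))}.
\]

Now suppose there is no equal split, and let $\pi$ satisfy (\ref{upper}). Choose a largest cell $(i,f(i))$ in each row, and call the other cells minor. By (\ref{upper}) the minor cells have total chance at most $2\eta$. If some $\pi_{if(i)}\le e^{-\sqrt K}$, then
\[
 \mathcal L\le-\sqrt K+(s-1)w\log(2\eta)\le\Lambda-1 .
\]
Otherwise every minor cell has $\log(\pi_{i+}/\pi_{ij})\ge K-\sqrt K-1$. Their total chance is then at most $(1+O(K^{-1/2}))\eta/K$. Also $\pi_{+j}\le1/s+\sqrt\eta$ by Pinsker's inequality. Put $W_j=\sum_{f(i)=j}w_i$. Apply Gibbs' inequality to the minor cells, and to the largest cells within each column. This gives
\[
 \mathcal L\le\Lambda-\sum_jW_j\log\frac{sW_j}w+O(w^2/\sqrt K)\le\Lambda-\frac1w ,
\]
since the sum is at least $2/w$ by Pinsker's inequality. Hence $Z(\vn)(1-G(t))\le e^{M(\Lambda-1/w)}$.

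The two computable bounds differ by a factor $\exp(w^{11}/2)$, while $\sqrt n\le2w^7$. An approximation within $2^{\sqrt n}$ thus decides the instance.

\paragraph{(b) Small prior weights.}
We compute the independence number $\iota$ of a graph on $k$ vertices. Take $r=s=k^7$, and divide the rows and the columns into $k$ equal blocks indexed by the vertices. Set $U_{vv}=1/k$, set $U_{vv'}=-1$ for edges, and set $U_{vv'}=0$ otherwise. Let $c=\odt-\alpha$, which is bounded away from zero for the priors in question. Independently put one observation in each cell of block $(v,v')$ with probability $c(1+U_{vv'})$. Then $n_{ij}-\odt$ has mean $cU_{vv'}$. Define
\[
 \Omega=\max_{A,A'}\sum_{i\in A,\,j\in A'}(n_{ij}-\odt),
\]
where $A$ ranges over sets of rows and $A'$ over sets of columns.

If the entries are replaced by their means, the maximum is attained at unions of blocks, by bilinearity. A rectangle containing an edge block then has value at most $0$, so this maximum is $ck^{11}\iota$. Hoeffding's inequality and a union bound over the $4^r$ rectangles give $|\Omega-ck^{11}\iota|\le2r^{3/2}=o(k^{11})$ with high probability. We show that for $t=4^{-r}$,
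\begin{equation}\label{Omega}
 \log G(t)=(n-\Omega)\log t+O(r^2\log r).
\end{equation}
Since $r\log r=o(k^{11})$, an approximation within $2^{\sqrt n}$ then determines $\iota$. Note that $\log Z(\vn)=O(r^2\log r)$.

For the lower bound take an optimal rectangle. Let the chances outside it lie in $[t/r^4,2t/r^4]$. Let those inside lie within $\sqrt t/r^5$ of $1/(|A||A'|)$, except for one that is fixed by normalization. By (\ref{mix}) these tables have $I\le t$. Up to factors $r^{O(1)}$, an outside cell contributes at least $t^{n_{ij}}$ to the integral and an inside cell at least $t^{1/2}$. The product of these is $t^{n-\Omega}$.

For the upper bound, $I\le t$ implies $|\sqrt{\pi_{ij}}-\sqrt{\pi_{i+}\pi_{+j}}|\le\sqrt t$, because relative entropy dominates squared Hellinger distance. Round the square roots of the marginals up to positive multiples of $\sqrt t$. There are at most $t^{-r}=e^{O(r^2)}$ outcomes. Fix one, write the rounded marginals as $t^{y_i}$ and $t^{z_j}$ with $y_i,z_j\in[0,1]$, and put $q_{ij}=t^{y_i+z_j}$. Then $|\sqrt{\pi_{ij}}-\sqrt{q_{ij}}|\le3\sqrt t$. Over this range
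\[
 \int\pi_{ij}^{n_{ij}-1}d\pi_{ij}\le\frac C\alpha\,t^{n_{ij}}\max\{1,q_{ij}/t\}^{n_{ij}-1/2},
\]
as one sees by treating $q_{ij}\le36t$ and $q_{ij}>36t$ separately. Integrate over all cells but the largest, which lies in $[r^{-2},1]$. Summing over its position and inserting its missing factor costs at most $r^{O(1)}t^{-2}$. The contribution of the fixed outcome is therefore at most $e^{O(r^2\log r)}t^{n-\Omega'}$, where
\[
 \Omega'=\sum_{ij}(n_{ij}-\odt)\max\{0,1-y_i-z_j\}
 =\int_0^1\sum_{i:\,y_i\le\theta}\ \sum_{j:\,z_j\le1-\theta}(n_{ij}-\odt)\,d\theta\le\Omega .
\]
This proves (\ref{Omega}) and Theorem \ref{thmHard}.\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Generalization to Conditional Information}\label{secGen}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In a Bayesian net one conditions on the other parents of a node. The table then has layers $k=1,\ldots,m$. The quantity of interest is $I^c=\sum_k\pi_{++k}I_k$, where $I_k$ is the mutual information of the normalized $k$th layer.

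\begin{theorem}
If all $n_{ijk}\ge1$, then the posterior probability of $I^c\le t$ can be approximated to relative error $\eps$ in randomized polynomial time.
\end{theorem}

\begin{proof}
Let $G^c$ be the distribution function of $I^c$. In every layer multiply the deviation $\Delta$ from the product of the marginals by $\gamma\le1$. By convexity, the new $I^c$ is at most $\gamma$ times the old one. Each cell keeps at least a fraction $\gamma$ of its chance, and the Jacobian is at least $\gamma^{rsm}$. Hence $G^c(\gamma t)\ge\gamma^nG^c(t)$.

Under a Dirichlet law, $I^c=C_m$, where $C_1=I_1$ and $C_k=(1-B_k)C_{k-1}+B_kI_k$. The $B_k$ are Beta variables, and all $B_k$ and $I_k$ are independent. Put $\eta=\eps/n^2$. In this recursion round every $I_k$ and $C_k$ up to the grid $\eta t(1+\eta)^l$, $l\ge0$, of which only polynomially many points are needed. The result lies between $I^c$ and $(1+\eta)^{2m}(I^c+2m\eta t)$. By the first paragraph, rounding changes the probability by a factor $1+O(\eps)$.

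Theorem \ref{thmMain}, with the median of repeated runs, gives the distribution function of each $I_k$ on the grid to relative error $\eta$. We make the estimates monotone and at most $1$, with value $1$ at the top. The recursion is then evaluated on the grid using incomplete Beta integrals. Each event $\{C_k\le y\}$ is decreasing in $C_{k-1}$ and in $I_k$. Its probability is thus a nonnegative combination of values of either distribution function. So the relative errors add up to $O(m\eta)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Range of Validity}\label{secRange}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The running time is polynomial in $n$, not in $\log n$. Its degree is large and has not been optimized, and we report no experiments. When $G(t)$ is not small, direct sampling from the posterior is much faster.

The usual prior weights all give the same leading order moments \cite{Hut01}. For the lower tail the choice between them decides tractability: weight $1$ admits a polynomial-time algorithm, while fixed weights in $(0,\odt)$ and Perks' weight do not, unless NP${}={}$RP. The hard instances use thresholds exponentially close to the ends of the range of $I$, which Theorem \ref{thmMain} also permits. We have not settled the weights $\odt\le\alpha<1$, which include Jeffreys' prior.

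\begin{thebibliography}{NSB02}\small

\bibitem[ABJ18]{ABJ18} M.~Arnaudon, M.~Bonnefont, and A.~Joulin. Intertwinings and generalized Brascamp--Lieb inequalities. {\em Rev. Mat. Iberoam.}, 34:1021--1054, 2018.

\bibitem[AK91]{AK91} D.~Applegate and R.~Kannan. Sampling and integration of near log-concave functions. {\em Proc. 23rd ACM Symposium on Theory of Computing}, pages 156--163, 1991.

\bibitem[APP13]{APP13} E.~Archer, I.~M. Park, and J.~W. Pillow. Bayesian and quasi-Bayesian estimators for mutual information from discrete data. {\em Entropy}, 15:1738--1755, 2013.

\bibitem[Bar08]{Bar08} A.~Barvinok. Enumerating contingency tables via random permanents. {\em Combin. Probab. Comput.}, 17:1--19, 2008.

\bibitem[BSF12]{BSF12} F.~Bartolucci, L.~Scaccia, and A.~Farcomeni. Bayesian inference through encompassing priors and importance sampling for a class of marginal models for categorical data. {\em Comput. Statist. Data Anal.}, 56:4067--4080, 2012.

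\bibitem[CT91]{CT91} T.~M. Cover and J.~A. Thomas. {\em Elements of Information Theory}. Wiley, 1991.

\bibitem[GJ79]{GJ79} M.~R. Garey and D.~S. Johnson. {\em Computers and Intractability}. Freeman, 1979.

\bibitem[Hut01]{Hut01} M.~Hutter. Distribution of mutual information. Technical Report IDSIA-13-01, arXiv:cs/0112019, 2001.

\bibitem[HZ05]{HZ05} M.~Hutter and M.~Zaffalon. Distribution of mutual information from complete and incomplete data. {\em Comput. Statist. Data Anal.}, 48:633--657, 2005.

\bibitem[KH07]{KH07} I.~Klugkist and H.~Hoijtink. The Bayes factor for inequality and about equality constrained models. {\em Comput. Statist. Data Anal.}, 51:6367--6379, 2007.

\bibitem[Kle99]{Kle99} G.~D. Kleiter. The posterior probability of Bayes nets with strong dependences. {\em Soft Computing}, 3:162--173, 1999.

\bibitem[LP19]{LP19} A.~Lapidoth and C.~Pfister. Two measures of dependence. {\em Entropy}, 21:778, 2019.

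\bibitem[LS93]{LS93} L.~Lov\'asz and M.~Simonovits. Random walks in a convex body and an improved volume algorithm. {\em Random Structures Algorithms}, 4:359--412, 1993.

\bibitem[LV07]{LV07} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. {\em Random Structures Algorithms}, 30:307--358, 2007.

\bibitem[NSB02]{NSB02} I.~Nemenman, F.~Shafee, and W.~Bialek. Entropy and inference, revisited. {\em Advances in Neural Information Processing Systems 14}, 2002.

\bibitem[Pr\'e73]{Pre73} A.~Pr\'ekopa. On logarithmic concave measures and functions. {\em Acta Sci. Math. (Szeged)}, 34:335--343, 1973.

\bibitem[WW95]{WW95} D.~H. Wolpert and D.~R. Wolf. Estimating functions of probability distributions from a finite set of samples. {\em Phys. Rev. E}, 52:6841--6854, 1995.

\end{thebibliography}
\end{document}
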